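\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[a4paper,hmargin=2.5cm,vmargin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\indeg}{\operatorname{indeg}}

\begin{document}

\title{Optimal Invalidation for Reactive Computational Graphs: A Matching Formula,
an Online Engine, and the Price of Bookkeeping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After a mutation, a reactive graph engine has two options at each affected node. It can
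re-execute the node at once, which pays off if the value turns out to be unchanged. Or it can
invalidate the node's downstream cone, which pays off if the cone is not demanded soon. Either
rule, applied throughout, can lose a factor $\Omega(n)$ on a graph with $n$ nodes. We determine
the best mixture of the two on every DAG and every workload, and show how to approach it online.
First, the minimum cost of a workload, with full knowledge of the future, equals the cost of
first evaluation plus the value of a maximum matching in an explicit bipartite graph. Cone
invalidation is optimal exactly when that graph satisfies Hall's condition. Second, we give a
deterministic online engine whose cost is at most twice this minimum, and a randomized one whose
ratio approaches $e/(e-1)$. Both constants are best possible. The engine uses linear space, learns
whether a value changed only by computing it, and spends $O(\log n)$ bookkeeping time per request
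and per unit of optimal cost. Third, we compare total time with the number $R$ of indispensable
executions. If changes are never undone, the same engine costs at most a constant times the
geometric mean of $R$ and the cost of full recomputation. For arbitrary workloads on
bounded-degree graphs, an engine with a quadratic-size table performs exactly $R$ executions with
amortized overhead $O(\sqrt{n\log n})$. A polynomially smaller overhead would refute the online
matrix--vector conjecture.
\end{abstract}

\section{Introduction}

A reactive engine stores a computation as a graph of cached values. Its caller alternates between
mutating nodes and demanding results. Activation-patching tools, build systems and spreadsheets
all fit this description. Khemais \cite{cost,ceiling} asked what a whole workload of mutations
costs on such a graph. He obtained exact answers for an engine that invalidates the downstream
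cone of each mutation and recomputes on demand.

Those answers price one engine. They leave open how cheaply the workload could have been served.
Invalidating a cone is wasteful when the change stops after a few nodes, at an inactive ReLU, a
maximum, or a compiler that discards a comment. An eager engine discovers this by re-executing
those few nodes, a behaviour known as \emph{early cutoff}. Eagerness is wasteful in turn when a
region changes many times before anyone reads it. The right choice varies from node to node and
from moment to moment.

Three things make the choice difficult. Decisions are coupled, since giving up one node means
giving up its cone, and cones overlap arbitrarily. The engine does not know how far a change
travels until it has paid to propagate it. Finally, the decision itself must be cheap: measuring
a cone takes as long as invalidating it.

We show that a short rule handles all three. When all nodes have the same price, it reads:
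\begin{quote}
\emph{When the inputs of a valid node $v$ change, invalidate one valid node at or downstream of
$v$ that has no valid consumer. If $v$ is still valid, re-execute it.}
\end{quote}

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The optimal cost of a workload.} The least cost $\OPT$ over all mixtures of eager
and lazy evaluation is given by a maximum matching (Theorem~\ref{thm:offline}). This identifies
the workloads on which cone invalidation cannot be improved (Corollary~\ref{cor:hall}).
\item \textbf{An optimal online engine.} On every DAG, with arbitrary node prices, a deterministic
engine pays at most $2\,\OPT$, and a randomized one pays at most $(e/(e-1)+\varepsilon)\OPT$ in
expectation. Bookkeeping adds a logarithmic factor (Theorem~\ref{thm:online}, our main result).
Neither constant can be lowered (Proposition~\ref{prop:lower}). By contrast, the pure strategies
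lose $\Omega(n)$, and the best fixed division into eager and lazy nodes loses $\Omega(\sqrt n)$
(Proposition~\ref{prop:fixed}).
\item \textbf{The price of bookkeeping.} Measured against the indispensable executions alone, the
cost obeys square-root bounds (Theorems~\ref{thm:mean} and~\ref{thm:minimal}). The first is tight
for eager--lazy mixtures. The second is matched, for engines of any design, by a reduction from
online matrix--vector multiplication (Proposition~\ref{prop:omv}).
\end{enumerate}

\section{Related Work}

\paragraph{Cone accounting.} The locality theorem of \cite{surgery} confines invalidation to the
downstream cone. The papers \cite{cost,ceiling} sum cone sizes over sweeps and graft sequences.
They do not consider early cutoff, and they treat bookkeeping mainly by measurement.

\paragraph{Incremental evaluation.} Eager change propagation was analysed for attribute grammars
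\cite{reps}, circuits \cite{alpern} and functional programs \cite{acar}. Its cost is governed by
the nodes that change, whether or not they are wanted. Hudson's algorithm \cite{hudson} and
Adapton \cite{adapton} mark cones and verify them on demand. They avoid unwanted executions but
may traverse large unchanged regions. Mokhov, Mitchell and Peyton Jones \cite{carte} classify
build systems by minimality and early cutoff. Lord \cite{lord} describes the bad cases of both
approaches and a hybrid steered by the programmer. We know of no earlier competitive guarantee
for this choice on general DAGs.

\paragraph{Push versus pull.} When read and write frequencies are known, an optimal fixed division
into pushing and pulling nodes can be found by vertex-cover or minimum-cut methods
\cite{chakinala,eagr}. Theorem~\ref{thm:offline} is a time-dependent counterpart. Competitive
algorithms are known for a single cached item, which is the ski-rental problem \cite{kmrs,kmmo}.
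They are also known for related problems on trees, namely aggregation \cite{plaxton} and caching
with dependencies and a capacity \cite{treecache}.

\paragraph{Techniques we borrow.} Water-filling and the constant $r_k$ below come from online
$b$-matching \cite{balance}. Wang and Wong \cite{wangwong} obtained $e/(e-1)$ for online bipartite
vertex cover and noted that it generalizes ski rental. Those algorithms are shown every arriving
vertex together with its neighbours. Here arrivals at invalid nodes are invisible, and
neighbourhoods are too large to list. Our contributions are the reduction to vertex cover and an
algorithm that works under these restrictions. We use dynamic trees much as Sleator and Tarjan do
for blocking flows \cite{st}. Theorem~\ref{thm:minimal} uses decremental reachability in DAGs
\cite{italiano} and a buffer of recent insertions, as in \cite{rz}.

\section{Preliminaries}

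Let $\G=(\V,\E)$ be a DAG with $n\ge2$ nodes and $m$ edges, numbered in topological order. Each
node has a \emph{rule}, a deterministic function of the values of its parents. We write
$v\preceq u$ if $u=v$ or $u$ lies in the downstream cone $\V_v^+$. A set $X$ is \emph{closed} if
$v\preceq u$ and $u\in X$ imply $v\in X$.

\begin{definition}[Workload]
A workload has rounds $\tau=1,\dots,T$. In each round the caller \emph{patches} some nodes, giving
them different rules, and then \emph{demands} some nodes. Either set may be empty. Let $q$ be $T$
plus the total number of patches and demands.

A node $v$ is \emph{needed} in round $\tau$ if $v\preceq t$ for a demanded node $t$. The needed
nodes form a closed set $N_\tau$. The \emph{signature} $\sigma_v(\tau)$ consists of the current
rule of $v$ and the values that a full evaluation would give its parents. For $\tau\ge2$, the pair
$(v,\tau)$ is a \emph{hit} if $\sigma_v(\tau)\ne\sigma_v(\tau-1)$.
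\end{definition}

Rules are compared by name, so every patch after round $1$ is a hit. A node downstream of a patch
need not be hit.

\begin{definition}[Policy and cost]
\label{def:policy}
Each node has a \emph{refresh price} $w_v>0$ and a \emph{revalidation price} $c_v>0$. Put
$A_0=\emptyset$. In round $\tau$, a \emph{policy} chooses closed sets
\[
K_\tau\subseteq A_{\tau-1},\qquad A_\tau\supseteq K_\tau\cup N_\tau .
\]
The nodes of $K_\tau$ are kept valid and the others are invalidated. Each hit node of $K_\tau$ is
re-executed, or \emph{refreshed}, at price $w_v$. Each node of $A_\tau\setminus K_\tau$ is then
\emph{revalidated} at price $c_v$, leaving $A_\tau$ as the valid set. We write $\OPT$ for the
least total cost of any policy on the given workload.
\end{definition}

The minimum is taken with knowledge of all future requests and all hits, and its decisions are
free. An engine that recomputes every invalid node it needs, as in \cite{cost}, has $c=w$. With
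constant-time rules and bounded in-degree, $c=w=1$ measures node work up to a constant. Engines
that check an invalid node before deciding to execute it are treated in
Corollary~\ref{cor:verify}.

\emph{Cone invalidation} keeps the valid nodes that are not at or downstream of a patch.
\emph{Eager propagation} keeps all valid nodes. A \emph{fixed hybrid} designates a closed set of
nodes that are always kept once valid, and drops any other node, with its cone, when it is hit.
All three take $A_\tau=K_\tau\cup N_\tau$.

Our examples use the path $v_1\to\dots\to v_n$ with unit prices, where $v_1$ is patched and $v_n$
is demanded. The path has \emph{reach} $j$ if every patch hits exactly $v_1,\dots,v_j$, with new
signatures. To arrange this, let the nodes before $v_j$ pass on a new value each time and let
$v_j$ return a constant.

\begin{proposition}[Fixed strategies are far from optimal]
\label{prop:fixed}
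Cone invalidation and eager propagation can each cost $\Omega(n)(\OPT+q)$. There is one workload
on which every fixed hybrid costs $\Omega(\sqrt n)(\OPT+q)$.
\end{proposition}

\begin{proof}
Patch in every round, and let $p\ge n$. With reach $1$ and a demand in each of $p$ rounds, cone
invalidation pays $np$ while $\OPT\le n+p$. With reach $n$ and a demand in only the first of $p$
rounds, eager propagation pays $np$ while $\OPT=n$.

Now take reach $j=\lceil\sqrt n\rceil$, with $p$ rounds that demand followed by $jp$ that do not.
Then $\OPT+q=O(jp)$. A hybrid that always keeps $v_j$ pays $j^2p$ in the second part. Any other
hybrid pays at least $(n-j)p$ in the first.
\end{proof}

\section{Offline Cost: The Optimum of a Workload Is a Matching}

\begin{definition}[Conflict graph]
A \emph{gap} of $u$ is an interval $(a,b]$, labelled by $u$, such that $u$ is needed in rounds
$a<b$ and in no round between them. The \emph{conflict graph} is bipartite. Its vertices are the
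hits $(v,\tau)$, of weight $w_v$, and the gaps, a gap of $u$ having weight $c_u$. The hit
$(v,\tau)$ is adjacent to the gap $(a,b]$ of $u$ when
\[
v\preceq u\qquad\text{and}\qquad a<\tau\le b .
\]
A \emph{matching} assigns nonnegative amounts to the edges so that the total at each vertex is at
most its weight. Let $\mu$ be the largest total amount of a matching. Let $F$ be the sum of $c_v$
over the nodes that are ever needed.
\end{definition}

\begin{theorem}[Exact optimal cost]
\label{thm:offline}
For every DAG, all prices and every workload, $\OPT=F+\mu$.
\end{theorem}

\begin{proof}
By the max-flow min-cut theorem, $\mu$ is the least weight of a vertex cover of the conflict
graph.

\emph{From a policy to a cover.} Select each hit $(v,\tau)$ with $v\in K_\tau$. Select each gap
$(a,b]$ of $u$ such that $u\notin K_\tau$ for some $\tau\in(a,b]$. Suppose a gap of $u$ is not
selected and is adjacent to $(v,\tau)$. Then $u\in K_\tau$, hence $v\in K_\tau$, and the hit is
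selected. So the selection is a cover.

The policy pays for every selected hit. For every selected gap $(a,b]$ of $u$ it revalidates $u$
during that gap, because $u\in A_b$. It also revalidates each needed node in or before the round
of its first need, which precedes all gaps of that node. These payments are distinct, so the cost
is at least $F+\mu$.

\emph{From a cover to a policy.} Let $C$ be a cover of weight $\mu$. Let $U_\tau$ be the set of
nodes having a gap that contains $\tau$ and is not in $C$. Define
\[
K_\tau=\{v: v\preceq u\text{ for some }u\in U_\tau\},\qquad A_\tau=K_\tau\cup N_\tau .
\]
Both sets are closed. Let $u\in U_\tau$, with gap $(a,b]$. Either $\tau-1=a$ and
$u\in N_{\tau-1}$, or $\tau-1>a$ and $u\in U_{\tau-1}$. Hence $U_\tau\subseteq A_{\tau-1}$, and
closedness gives $K_\tau\subseteq A_{\tau-1}$. So this is a policy.

Each refreshed hit is adjacent to a gap outside $C$, and therefore belongs to $C$. If $u$ is
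revalidated in round $\tau$, then $u\in N_\tau\setminus U_\tau$. So $\tau$ is the first need of
$u$ or the right end of a gap of $u$ in $C$. The cost is at most $F+\mu$.
\end{proof}

\begin{corollary}[When cones are optimal]
\label{cor:hall}
Cone invalidation has cost $\OPT$ if and only if every set of non-isolated gaps weighs no more
than its neighbourhood in the conflict graph. This holds in particular if $c\le w$ and every node
downstream of a patch is hit.
\end{corollary}

\begin{proof}
Every hit lies at or downstream of a patch of the same round. So cone invalidation refreshes
nothing, and pays $F$ plus the weight of the set $X_0$ of non-isolated gaps. For $X\subseteq X_0$,
the cheapest cover that omits exactly $X$ from $X_0$ consists of $X_0\setminus X$ and the
neighbourhood of $X$. Thus $X_0$ is a minimum cover exactly under the stated condition. In the
special case, every gap in $X_0$ is adjacent to a hit of its own node, and different gaps give
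different hits.
\end{proof}

\section{Online Cost: An Engine with the Optimal Ratio}

Fix an integer $k\ge1$ and a threshold $\theta\in\{1,\dots,k\}$. Node $u$ is a vessel of capacity
$c_u$ holding an amount $h_u$ of water. Its \emph{level} is
\[
\ell_u=\lfloor k h_u/c_u\rfloor ,
\]
and it is valid exactly when $\ell_u<\theta$. Initially $h_u=\theta c_u/k$, so every node is
invalid. Before refreshing $v$, the engine must pour $w_v$ units of water into $v$ and its cone.
Demands empty the vessels again.

To decide where to pour, the engine lets each valid node hold at most one \emph{pointer}, to a
child on the same level. A pointer is erased when either of its ends changes level. The procedure
$\textsc{Outlet}(v)$ follows pointers from $v$ as far as possible. If the node reached has a child
on its own level, the procedure points it to the lowest-numbered such child and continues.
Otherwise it returns that node. The returned node $u$ therefore satisfies
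\begin{equation}
\label{eq:outlet}
v\preceq u,\qquad \ell_u=\ell_v,\qquad\text{no child of $u$ has level $\ell_u$.}
\end{equation}

\begin{algorithm}
\caption{Round $\tau$ of the engine}
\label{alg:engine}
\begin{algorithmic}[1]
\State $Q\gets$ the set of valid nodes patched in this round
\While{$Q\ne\emptyset$}
  \State remove the lowest-numbered node $v$ from $Q$;\quad $x\gets w_v$
  \While{$x>0$ and $\ell_v<\theta$} \Comment{one \emph{pour}, at level $\ell_v$}
    \State $u\gets\textsc{Outlet}(v)$;\quad $\delta\gets\min\{x,\ (\ell_u+1)c_u/k-h_u\}$
    \State $h_u\gets h_u+\delta$;\quad $x\gets x-\delta$
  \EndWhile
  \If{$\ell_v<\theta$}
    \State refresh $v$; if its value changed, add its valid children to $Q$
  \EndIf
\EndWhile
\For{each $u\in N_\tau$ with $\ell_u>0$, parents first}
  \State if $\ell_u=\theta$, revalidate $u$
  \State $h_u\gets0$ \Comment{$u$ is \emph{emptied}}
\EndFor
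\end{algorithmic}
\end{algorithm}

For $k=1$ and unit prices, Algorithm~\ref{alg:engine} is the rule stated in the introduction. Call
one iteration of its outer \textbf{while} loop the \emph{turn} of $v$.

\begin{lemma}[Correctness]
\label{lem:correct}
Levels never decrease along an edge. The outer loop has the same effect as giving a turn to every
hit node of the round, in topological order. The engine implements a policy, and all valid nodes
hold their correct values at the end of each round.
\end{lemma}

\begin{proof}
A pour raises $\ell_u$ by at most one. By induction and \eqref{eq:outlet}, all children of $u$ are
strictly higher beforehand. The final loop leaves the closed set $N_\tau$ at level $0$ and changes
nothing else. So levels are monotone along edges, and the valid set is closed.

For the remaining claims, use induction on rounds, and within a round scan the nodes in order.
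Levels only rise during the outer loop. If $v$ is invalid when the scan reaches it, a turn would
do nothing. If $v$ is valid, then $v$ and its parents have been valid since the end of the
previous round, and by induction the parents now hold correct values. So $v$ is in $Q$ exactly
when it was patched or a parent changed value, that is, exactly when it is hit. If it remains
valid, it either is refreshed or has an unchanged signature, so its value is correct.

Later turns pour only into later nodes and leave $\ell_v$ unchanged. Let $K_\tau$ be the valid set
when the outer loop ends. Then precisely the hit nodes of $K_\tau$ were refreshed, and the final
loop revalidates precisely $N_\tau\setminus K_\tau$.
\end{proof}

The run with $\theta=k$ is the \emph{reference run}. A run with a smaller threshold observes fewer
hits. The next lemma shows that the hits it misses do not matter to it.

\begin{lemma}[Truncation]
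\label{lem:trunc}
The run with threshold $\theta$ performs exactly those pours of the reference run that occur at
levels below $\theta$. At corresponding moments its water is $\min\{h_u,\theta c_u/k\}$, where
$h_u$ is the water in the reference run.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:correct}, we may regard both runs as giving turns to the same sequence of hits.
We prove the claim by induction over the steps of the reference run, adding the claim that the two
runs have the same pointers on levels below $\theta$.

A pour at level $i<\theta$ is determined by $x$ and by the nodes, water and pointers on level $i$.
These agree, so both runs perform it identically. A pour at level $i\ge\theta$ changes only nodes
and pointers on levels at least $\theta$. At that point the other run has ended the turn, since
$v$ is invalid there. Finally, both runs empty the same nodes, because truncation at
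$\theta\ge1$ does not affect whether a level is positive.
\end{proof}

In the reference run, a node is first emptied when it is first needed, and nothing is poured into
it before then. Call the time between two consecutive emptyings of a node a \emph{cycle}, and the
time after its last emptying its \emph{tail}.

\begin{lemma}[The water is a matching]
\label{lem:water}
In the reference run, at most $\mu$ units are poured during cycles and at most $F$ during tails.
Hence every run pours at most $\OPT$ units.
\end{lemma}

\begin{proof}
Suppose the hit $(v,\tau)$ pours into $u$ during a cycle of $u$. Emptying occurs at the end of a
round in which $u$ is needed. So $u$ is needed in some round before $\tau$ and in some round at or
after $\tau$. Thus $\tau$ lies in a gap of $u$, and this gap is adjacent to $(v,\tau)$ by
\eqref{eq:outlet}. Assign the poured amount to that edge.

A hit of $v$ pours at most $w_v$. A gap of $u$ receives at most $c_u$, since $u$ is not emptied
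between two pours of the same gap. So the assignment is a matching. The tail of $u$ also receives
at most $c_u$. The last claim follows from Lemma~\ref{lem:trunc} and Theorem~\ref{thm:offline}.
\end{proof}

\begin{theorem}[Online engine]
\label{thm:online}
Let $r_k=\bigl(1-(1+1/k)^{-k}\bigr)^{-1}$. Draw $\theta$ once, with
\[
\Pr[\theta>i]=S_i:=r_k-(r_k-1)(1+1/k)^i\qquad(0\le i\le k).
\]
For every DAG, all prices and every workload:
\begin{enumerate}
\item[(i)] The expected cost of Algorithm~\ref{alg:engine} is at most $r_k\,\OPT$. For $k=1$ the
engine is deterministic and $r_1=2$. In general $r_k=e/(e-1)+O(1/k)$.
\item[(ii)] Suppose $w_v,c_v\ge1+\indeg(v)$ for all $v$, so that prices cover the reading of
arguments. After $O(n+m)$ initialization, for every $\theta$, all bookkeeping takes $O(n+m)$ space
and $O\bigl((k\,\OPT+q)\log n\bigr)$ total time. Arithmetic on prices counts as one step.
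\end{enumerate}
\end{theorem}

\begin{proof}
(i) The $S_i$ decrease from $S_0=1$ to $S_k=0$ and satisfy
\begin{equation}
\label{eq:balance}
S_i+k(S_i-S_{i+1})=r_k\qquad(0\le i<k).
\end{equation}
A node is refreshed only after its turn has poured the full amount $w_v$. By
Lemma~\ref{lem:trunc}, the total refresh cost is therefore at most the water that the reference
run pours at levels below $\theta$. A unit poured at level $i$ contributes $S_i$ to the
expectation of this bound.

Consider a cycle of $u$ in the reference run. Let $y_i$ be the amount poured into $u$ at level
$i$, and let $j$ be the final level of $u$. Then $y_i=c_u/k$ for $i<j$. By Lemma~\ref{lem:trunc},
the cycle ends with a revalidation exactly when $\theta\le j$. The expected price of this is
\[
c_u\sum_{i<j}(S_i-S_{i+1})\;\le\;\sum_{i<k}k(S_i-S_{i+1})\,y_i .
\]
Adding the refresh contribution $\sum_i S_iy_i$ and using \eqref{eq:balance}, the cycle accounts
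for at most $r_k\sum_i y_i$. By Lemma~\ref{lem:water}, all cycles together account for at most
$r_k\mu$.

Summing \eqref{eq:balance} gives $\sum_{i<k}S_i=k(r_k-1)$. A tail of $u$ contains no revalidation
of $u$, and so accounts for at most $(c_u/k)\sum_{i<k}S_i=(r_k-1)c_u$. First revalidations cost
$F$. The total is at most $r_k\mu+(r_k-1)F+F=r_k\,\OPT$.

(ii) Pointers follow edges of a DAG, so they form a rooted forest. Store it as a dynamic tree
structure, which supports link, cut and find-root in $O(\log n)$ amortized time \cite{st}. Each
node keeps its children in a balanced search tree ordered by level and then by number. Store $Q$
in a balanced search tree too. We count operations on these structures.

\emph{Level changes.} A level change at $u$ takes $O(1+\indeg(u))=O(c_u)$ operations, to update
the search trees of its parents and to cut the pointers at $u$. Each rise of $u$ consumes $c_u/k$
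units of water. Each emptying of $u$ after the first follows a rise. By Lemma~\ref{lem:water}, the
sum of $c_u$ over all level changes is at most $2k\,\OPT+F$.

\emph{Pours.} Each pour causes a rise or completes a turn that has poured $w_v\ge1$ units. So
there are $O(k\,\OPT)$ calls to \textsc{Outlet}. A call takes $O(1)$ operations plus $O(1)$ per
link. The number of links is at most the number of cuts plus the number of nodes ever needed,
which is $O(k\,\OPT)$.

\emph{The queue.} In one round a node $v$ is offered to $Q$ at most $1+\indeg(v)$ times. If it is
offered at all, it either pours $w_v$ in full or rises to level $\theta$ in that round. Both
events are counted above with weight at least $1+\indeg(v)$. The valid children of a node form a
prefix of its search tree, so invalid children are not scanned.

\emph{Demands.} By monotonicity, a backward depth-first search from the demanded nodes that stops
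at level $0$ finds all needed nodes of positive level. Its postorder lists parents first. It
inspects only demanded nodes, emptied nodes, and the parents of emptied nodes.

Altogether there are $O(k\,\OPT+q)$ operations.
\end{proof}

The values returned do not depend on $\theta$. The theorem therefore also covers callers, such as
greedy circuit searches, that choose each request from the earlier answers.

\begin{proposition}[The constants are optimal]
\label{prop:lower}
No deterministic online policy has a ratio below $2$ on all graphs, and no randomized one has a
ratio below $e/(e-1)$. This holds on paths with unit prices, even if an additive constant
depending on the graph is allowed.
\end{proposition}

\begin{proof}
This is the ski-rental argument \cite{kmrs,kmmo}. Use the path of reach $1$. After a first demand,
run many phases, each consisting of $J\ge1$ patch rounds followed by one demand round. Offline, a
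phase costs at most $\min\{J,n\}$. A policy that first drops $v_1$ at the $j$-th patch pays at
least $j-1+n$, and a policy that keeps it through all patches pays at least $J$.

Against a deterministic policy, stop patching when it drops $v_1$, or after $2n$ patches. The
ratio in each phase is at least $2-1/n$.

Against a randomized policy, draw the phase lengths independently with $\Pr[J\ge j]=\beta^{j-1}$,
where $\beta=1-1/n$. Planning to drop at the $j$-th patch has expected cost at least
$\sum_{i=1}^{j-1}\beta^{i-1}+n\beta^{j-1}=n$, and so does never dropping. The expected offline
cost is at most $n(1-\beta^n)$. Let $n\to\infty$.
\end{proof}

Engines such as those of \cite{hudson,adapton} remember the signature of each node's last
execution and skip the execution if it matches. To price them, call a gap $(a,b]$ of $v$
\emph{changed} if $\sigma_v(a)\ne\sigma_v(b)$, and put
\[
R=\sum_{v\text{ ever needed}}w_v\,\bigl(1+\#\{\text{changed gaps of }v\}\bigr).
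\]
This is the execution cost of a minimal engine in the sense of \cite{carte}: one that runs a node
only when it is needed and its signature differs from that of its last execution.

\begin{corollary}[Verifying engines]
\label{cor:verify}
Suppose revalidating $v$ costs $c_v$, plus a surcharge $w_v$ unless its signature equals that of
its last execution. Let $\OPT'$ be the least cost of a policy under these prices. The
deterministic engine costs at most $R+3\,\OPT\le4\,\OPT'$.
\end{corollary}

\begin{proof}
The engine revalidates $v$ only at its first need or at the end of a gap. A surcharge not counted
in $R$ ends an unchanged gap, so $v$ was refreshed during that gap. Refreshes cost at most $\OPT$
by Lemma~\ref{lem:water}. Hence surcharges total at most $R+\OPT$, and the remaining cost is at
most $2\,\OPT$. Clearly $\OPT\le\OPT'$. Also $R\le\OPT'$, because every policy executes $v$ by its
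first need and during each changed gap.
\end{proof}

\begin{remark}[Grafts]
\label{rem:graft}
Theorems~\ref{thm:offline} and~\ref{thm:online} extend to some structural edits. After round
$\tau$, let the caller delete any edges and add edges that start in $N_\tau$, with the numbering
remaining topological. Each edit counts in $q$ and patches the head of the edge in round $\tau+1$.
Closedness and $\preceq$ refer to the graph of the round in question.

The proofs use the constancy of the graph in three places. The set $A_\tau$ must stay closed, and
it does because new edges start in $N_\tau\subseteq A_\tau$. Levels must stay monotone, and they
do because new edges start at level $0$. Pointers must follow edges, so we cut a pointer when its
edge is deleted. This covers the grafts of \cite{cost}, provided the output of the new block is
demanded before it is wired in.
\end{remark}

\section{Bookkeeping Against Minimal Recomputation: A Square-Root Law}
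\label{sec:absolute}

Even the best policy may revalidate nodes that did not change. We now take $R$ itself as the
benchmark, on a fixed graph. Call a workload \emph{non-reverting} if every gap of $v$ that
contains a hit of $v$ is changed. This holds whenever no signature returns to a value it has left.

\begin{theorem}[Geometric-mean bound]
\label{thm:mean}
Let $c=w$ and $W=\sum_v w_v$, so that recomputing everything in every round costs $WT$. On every
non-reverting workload,
\[
\OPT\le 3\sqrt{R\cdot WT}.
\]
Thus, if $\rho^*=WT/R$ is the speedup of a minimal engine whose bookkeeping is free, the
deterministic engine attains a speedup of at least $\sqrt{\rho^*}/6$ in cost. The bound on $\OPT$
is tight up to a constant factor.
\end{theorem}

\begin{proof}
Assume $R>0$ and put $B=\sqrt{RW/T}$. Build a vertex cover round by round. Let $H_\tau$ be the set
of hits of round $\tau$ that are adjacent to a gap not yet in the cover. If $H_\tau$ weighs at
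most $B$, add it to the cover. Otherwise \emph{flush}: add all gaps containing $\tau$, which weigh
at most $W$.

Let $\tau$ be a flush and $(v,\tau)\in H_\tau$. This hit is adjacent to a gap $(a,b]$, of some
$u\succeq v$, that was not yet in the cover. Since $v$ is needed in rounds $a$ and $b$, it has a
gap $I$ with $\tau\in I\subseteq(a,b]$. The gap $I$ is changed, so it contributes $w_v$ to $R$.
No earlier flush lies in $I$, for that flush would have added $(a,b]$. So distinct hits of flush
rounds give distinct gaps $I$, and there are at most $R/B$ flushes.

The cover weighs at most $BT+WR/B=2\sqrt{RWT}$. Since $F\le R\le WT$,
Theorem~\ref{thm:offline} gives the bound.

For tightness, take the path with $n=ij$ nodes and reach $j$. After a first demand, run $p\ge i$
phases, each of $i$ patch rounds and one demand round. A phase has $n$ hits and $n$ gaps. Match
the gaps of $v_1,\dots,v_j$ to hits of the same nodes. The remaining gaps are adjacent to every
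hit of the phase, so the matching extends to a perfect one. Hence $\OPT\ge pn$, whereas
$R=O(pj)$, $T=O(pi)$ and $\sqrt{RWT}=O(pn)$.
\end{proof}

Without the hypothesis the bound fails. Patch the head of a path so that every node changes, undo
the patch in the next round, and then demand the end. Each repetition adds $n$ to $\OPT$ and
nothing to $R$. To do better, an engine must leave hits unresolved without invalidating their
cones. This is outside Definition~\ref{def:policy}, but it can be done with a reachability table.

\begin{theorem}[A minimal engine with sublinear overhead]
\label{thm:minimal}
Suppose in-degrees and out-degrees are bounded, $w\equiv1$, and executions and comparisons take
constant time. After $O(n^2)$ preprocessing, a deterministic online engine serves every workload
with exactly $R$ executions, in total time $O\bigl((R+q)\sqrt{n\log n}\bigr)$.
\end{theorem}

\begin{proof}
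\emph{Mark} a node if it has never been executed, or if its rule and the cached values of its
parents differ from those of its last execution. A patch or an execution changes $O(1)$ marks. To
serve a demand for $t$, repeatedly execute a marked node $v\preceq t$ that has no marked proper
ancestor, until there is none.

The proper ancestors of such a $v$ hold correct values, by induction along the topological order.
So $v$ is executed only when needed, on its true signature, and only if this differs from the
signature of its last execution. When the search fails, all $v\preceq t$ are correct. Hence there
are exactly $R$ executions, and $O(R+q)$ searches and mark changes.

It remains to implement the search. Precompute the relation $\preceq$. Divide time into epochs of
$\Delta=\lceil\sqrt{n\log n}\rceil$ mark changes. A mark is \emph{old} if it has been present since
the epoch began. The other marks, at most $\Delta$ of them, are \emph{new} and are kept in a list.

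Call a node \emph{live} if it has an old mark or a live parent. In a dynamic forest, link each
node that has a live parent to one such parent. The root of a live node then has an old mark, and
none of its proper ancestors does. When an old mark disappears or a node ceases to be live, update
the affected node or its children and continue downstream as necessary. A node ceases to be live
at most once per epoch. Building and maintaining the forest thus takes $O(n\log n)$ per epoch.

To search from $t$, let $b$ be the lowest-numbered node with a new mark and $b\preceq t$. If there
is none, let $b=t$. In both cases no proper ancestor of $b$ has a new mark. If $b$ is live, return
its root. Otherwise return $b$ if it is marked, and report failure if it is not. In each case the
answer is correct. A search takes $O(\Delta+\log n)$ time, and a mark change takes
$O(n\log n/\Delta)$ amortized time.
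\end{proof}

In the OuMv problem, a Boolean $s\times s$ matrix $M$ is preprocessed in polynomial time. Then $s$
pairs of Boolean vectors $(x,y)$ arrive, and each Boolean product $x^{\top}My$ must be reported
before the next pair is seen. An algorithm with total time $O(s^{3-\varepsilon})$ would refute the
online matrix--vector conjecture \cite{omv}.

\begin{proposition}[A barrier for all engines]
\label{prop:omv}
In the setting of Theorem~\ref{thm:minimal}, suppose some engine, minimal or not, has polynomial
preprocessing and total time $O\bigl((R+q)\,n^{1/2-\varepsilon}\bigr)$. Then OuMv can be solved in
total time $O(s^{3-\varepsilon})$.
\end{proposition}

\begin{proof}
For each row $i$, build a balanced binary out-tree with source $a_i$ and $s$ leaves. For each
column $j$, build a balanced binary in-tree with $s$ leaves and sink $b_j$. If $M_{ij}=1$, join
leaf $j$ of the first tree to leaf $i$ of the second. Each $a_i$ has the constant rule $0$. Every
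other node computes the OR of its parents, an empty OR being $0$. Then $n=\Theta(s^2)$, and each
$b_j$ has $O(s\log s)$ ancestors.

Given $(x,y)$, patch $a_i$ to $1$ wherever $x_i=1$. Demand the sinks $b_j$ with $y_j=1$, one per
round, stopping at the first value $1$. This determines $x^{\top}My$. Then undo the patches.

When a demand returns $0$, every needed node has the signature it would have with no patches. So
every changed gap begins or ends at a demand that returns $1$, and there are at most $s$ of those.
Hence $R=O(s^2\log s)$ and $q=O(s^2)$. The total time is $O(s^{3-2\varepsilon}\log s)$.
\end{proof}

\section{Limitations}

Theorems~\ref{thm:offline} and~\ref{thm:online} compare the engine with the policies of
Definition~\ref{def:policy}. Engines that cache several versions of a node, as the cache replay of
\cite{ceiling} does, can beat that benchmark. So can engines that postpone hits using reachability
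information, or that exploit the algebra of the rules. The constants $2$ and $e/(e-1)$ refer to
node prices. When nodes are as cheap as pointer operations, the guarantee on running time is a
factor $O(\log n)$, and we do not know whether it can be made constant.

Prices must be known to the engine. Dependencies discovered during execution, which Adapton
allows, are not covered, and neither is rewiring beyond Remark~\ref{rem:graft}.
Theorem~\ref{thm:minimal} needs quadratic space. Proposition~\ref{prop:omv} is only a reduction,
and it should be read with care now that the 3SUM and APSP hypotheses have been refuted
\cite{avw}. No other result here involves a conjecture. We have not implemented the engines and
report no measurements.

\section{Conclusion}

The cheapest mixture of eager and lazy evaluation for a workload is a minimum vertex cover between
changes and the intervals that separate demands. Summing downstream cones prices one particular
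cover, which is minimum exactly under Hall's condition. An engine that pays for each re-execution
by gradually invalidating the far end of the cone comes within a factor $2$ of the optimum on
every DAG and every workload. With a random threshold the factor approaches $e/(e-1)$. No online
policy guarantees a better ratio, and the engine needs only linear space and logarithmic
bookkeeping.

\end{document}
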